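\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\def\a{\alpha}
\def\la{\lambda}
\def\eps{\varepsilon}
\def\cA{\mathcal{A}}
\def\cH{\mathcal{H}}
\def\R{\mathbb{R}}
\def\fS{\mathfrak{S}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ind}{ind}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{Weyl's Law for Waves with Local Kelvin-Voigt Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the non-real eigenvalues of the equation
$$
u_{tt}-\dv\big(\nabla u+b(x)\nabla u_t\big)=0
$$
with Dirichlet conditions on a bounded open set of $\R^d$, where $0\le b\in L^\infty$. Let $d\ge2$, and suppose that $b$ has bounded variation, or that its zero set is open up to a null set. We prove that the eigenvalues in the upper half-plane obey Weyl's law, with the measure of $\{b=0\}$ in place of the volume of the domain. We also identify the span of the corresponding modes to leading order. No geometric condition is needed. The law holds for every Lipschitz coefficient, and it can fail in every H\"older class of exponent less than one.

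More is true, for all $d\ge1$, when the undamped region is smooth and $b$ is comparable outside it to the power $\a\in[0,1)$ of the distance to a compact interior interface. Outside any sector around the negative axis, each eigenvalue $\la$ then lies within $C|\la|^{-\frac{1-\a}{2-\a}}$ of an eigenvalue of the undamped region with clamped boundary, and these eigenvalues satisfy Weyl's law with remainder $O(r^{d-1})$.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$ be a bounded open set. We study the vibrations of an elastic medium, part of which carries viscoelastic damping of Kelvin-Voigt type:
\begin{equation}\label{system}
\left\{
\begin{array}{lcl}
u_{tt}-\dv\big(\nabla u+b(x)\nabla u_t\big)=0 & \mbox{in} & \Omega\times\R^+,\\ \noalign{\medskip}
u=0 & \mbox{on} & \partial\Omega\times\R^+,\\ \noalign{\medskip}
u(\cdot,0)=u^0,\quad u_t(\cdot,0)=u^1 & \mbox{in} & \Omega.
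\end{array}\right.
\end{equation}
Throughout, $0\le b\in L^\infty(\Omega)$, extended by zero outside $\Omega$, and $E=\{x\in\Omega: b(x)=0\}$ is the undamped set. Our basic assumption is
\begin{equation}\label{h1}
\int_{|y-x|<\rho}b(y)\,dy=o(\rho^{d+1})\quad\mbox{as }\rho\to0,\quad\mbox{for almost every }x\in E. \tag{H1}
\end{equation}
This clearly holds, with no regularity of $b$, if $E$ differs from an open set by a null set. It also holds for every $b$ of locally bounded variation, since such functions are differentiable in the $L^1$ sense almost everywhere \cite[Section 6.1]{EG}.

Most work on (\ref{system}) concerns the decay of energy. Chen, Liu and Liu \cite{CLL} found that a jump of $b$ prevents exponential stability of a string. For $\Omega=(-1,1)$ and $b=x^\a\mathbf 1_{x>0}$, the optimal rate is $t^{-2}$ if $\a=0$ \cite{ARSVG}, and the decay is exponential if $\a\ge1$ \cite{LZ}. Han, Liu and Zhang \cite{HLZ} obtained the rate $t^{-\frac{2-\a}{1-\a}}$ for $0\le\a<1$. Decay in higher dimensions is treated in \cite{Burq,BS1,BS2}.

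Much less is known about the spectrum. One-dimensional results can be found in \cite{CLL,GWZ,XM}, and Renardy \cite{Ren} showed that for $\a>1$ the real parts of the eigenvalues of the string tend to $-\infty$. Eigenvalue asymptotics for local damping are singled out in \cite{HLZ} as a difficult open problem, and as the obstacle to proving that the rate found there is optimal. The first question about such asymptotics is how many oscillating modes there are. For viscous damping $a(x)u_t$, the count is the same as without damping, up to $O(r^{d-1})$; this is due to Markus and Matsaev \cite{MM}, see also Sj\"ostrand \cite{Sj}. For local Kelvin-Voigt damping on a general domain of dimension $d\ge2$, we know of no earlier asymptotic formula.

\begin{definition}
Let $\cA$ be the generator of (\ref{system}), recalled in Section 2. We denote by $N(r)$ the number of its eigenvalues with $\Im\la>0$ and $|\la|\le r$, counted with algebraic multiplicity. The space $X_r\subset L^2(\Omega)$ of oscillating modes is spanned by the first components of the corresponding generalized eigenvectors.
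\end{definition}

Freezing the coefficient suggests the answer. The roots of $\la^2+\la b|\xi|^2+|\xi|^2$ are non-real when $0<|\xi|<2/b$, and then $|\la|=|\xi|$. So only $E$ should contribute at high frequency. Figotin and Welters \cite{FW} found a similar selective overdamping in finite-dimensional systems with large losses. However, the damping in (\ref{system}) is of the same order as the elastic term. For a continuous local coefficient, the frozen roots fill the open second quadrant outside a bounded set, so there is no ray of ellipticity in that quadrant. Moreover, a smooth coefficient reflects very little of an incoming wave. The problem on $E$ then resembles one with a perfectly absorbing boundary, and a string with a perfectly absorbing end has no eigenvalues at all.

We prove that nevertheless, for $d\ge2$ and under (\ref{h1}),
$$
N(r)=c_d|E|\,r^d+o(r^d),\qquad c_d=(2\pi)^{-d}\,\big|\{\xi\in\R^d:|\xi|<1\}\big|,
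$$
and we describe $X_r$ to leading order. The exponent $\a=1$, which separates polynomial from exponential decay of the string, is also the H\"older threshold for this law. For the weakly degenerate coefficients of \cite{HLZ} and their analogues with smooth interfaces, we locate the eigenvalues outside a sector around the negative axis, and count them with remainder $O(r^{d-1})$.

The proof of the general law uses no estimate for the resolvent of $\cA$. A theorem of Krein and Langer \cite{KL} gives a compact, non-explicit operator whose non-real eigenvalues are the reciprocals of those we want to count. The main new step is to show, from the quadratic equation it solves, that this operator is skew-adjoint to leading order. Matsaev's theorem on triangular truncation then converts singular values into eigenvalues, a use of that theorem which goes back to \cite{GK1,GK2}. This last step requires $d>1$.

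Section 2 collects the tools and states the results. Section 3 proves the Weyl law and gives the counterexample. Section 4 treats weakly degenerate coefficients, and Section 5 lists what remains open.

\section{Main Results and Preliminaries}

Let $V=H^1_0(\Omega)$ with norm $\|u\|_V=\|\nabla u\|_{L^2}$, and let $\cH=V\times L^2(\Omega)$. The generator of (\ref{system}) is the dissipative operator
$$
\cA(u,v)=\big(v,\ \dv(\nabla u+b\nabla v)\big),\qquad
D(\cA)=\{(u,v)\in V\times V:\ \dv(\nabla u+b\nabla v)\in L^2\}.
$$
Let $J:V\to L^2(\Omega)$ be the embedding. Then $JJ^*$ is the inverse of the Dirichlet operator $-\Delta$ on $\Omega$. Define a bounded operator $B\ge0$ on $V$ by
$$
\langle Bu,w\rangle_V=\int_\Omega b\,\nabla u\cdot\nabla\bar w\,dx .
$$
We have
\begin{equation}\label{inverse}
\cA^{-1}(f,g)=(-Bf-J^*g,\ Jf),
\end{equation}
a compact perturbation of $\mathrm{diag}(-B,0)$. So the non-real spectrum of $\cA$ consists of isolated eigenvalues of finite multiplicity. On $V\times V$, which contains all generalized eigenvectors, (\ref{inverse}) is the companion operator of the pencil $\mu^2+\mu B+J^*J$, with $\mu=1/\la$.

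We use three classical results. The first is due to Krein and Langer; see \cite{KL} and \cite[Chapter V, Section 12]{GK1}.

\begin{lemma}\label{l-KL}
Let $B$ be bounded and self-adjoint, and let $C>0$ be compact. There is an operator $Z$ with
$$
Z^2+BZ+C=0,\qquad Z^*Z\le C,
$$
whose non-real spectrum is the spectrum of the pencil $\mu^2+\mu B+C$ in $\{\Im\mu<0\}$. At each of these points, $Z$ and the pencil have the same Jordan chains.
\end{lemma}

Apply this with $C=J^*J$. Then $Z=WJ$ for a contraction $W:L^2(\Omega)\to V$. Since $J$ has dense range,
\begin{equation}\label{riccati}
BW+WJW+J^*=0 .
\end{equation}
Put $Y=JW$, a compact operator on $L^2(\Omega)$. The root spaces of $WJ$ at non-zero eigenvalues are mapped bijectively by $J$ onto those of $JW$. Hence the non-real eigenvalues of $Y$ are, with multiplicities, the reciprocals of the eigenvalues of $\cA$ in the upper half-plane. The space $X_r$ is the sum of the root spaces of $Y$ at non-real $\mu$ with $|\mu|\ge1/r$. In particular, $\dim X_r=N(r)<\infty$.

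The second result combines theorems of Ringrose \cite{Rin} and Matsaev \cite[Chapter III]{GK2}; see also \cite[Chapters 3 and 4]{Dav}. We write $\fS_p$ for the Schatten classes.

\begin{lemma}\label{l-RM}
Let $Y\in\fS_q$ for some $q<\infty$, and let an increasing family of finite-dimensional invariant subspaces of $Y$ be given. There are an orthonormal system $(e_j)$ and a linear map $\mathcal T$, bounded on $\fS_p$ for every $1<p<\infty$, with the following properties.
\begin{enumerate}
\item[(i)] Each given subspace has a basis of vectors $e_j$ in which $Y$ is triangular.
\item[(ii)] The non-zero numbers among $\mu_j=\langle Ye_j,e_j\rangle$ are the non-zero eigenvalues of $Y$, with algebraic multiplicities.
\item[(iii)] $Y=\mathcal DY+\mathcal T(Y+Y^*)$, where $\mathcal DS=\sum_j\langle Se_j,e_j\rangle\langle\cdot,e_j\rangle e_j$.
\end{enumerate}
\end{lemma}

Here $\mathcal T$ is the strictly upper triangular truncation along a maximal chain of invariant subspaces containing the given ones, and the $e_j$ span the jumps of the chain. The map $\mathcal D$ is a contraction on each $\fS_p$, $p\ge1$.

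The third result is Weyl's law for measurable coefficients, due to Birman and Solomyak \cite{BiS}.

\begin{lemma}\label{l-BS}
Let $1\le a\in L^\infty(\Omega)$, and let $U\subset\Omega$ be measurable. Give $H^1_0(\Omega)$ the norm $(\int a|\nabla u|^2)^{1/2}$. Then the number of singular values greater than $1/r$ of the restriction map $H^1_0(\Omega)\to L^2(U)$ is
$$
c_d\,r^d\int_U a^{-d/2}dx+o(r^d),\qquad r\to\infty .
$$
\end{lemma}

We now state our results. Let $\chi$ be multiplication by $\mathbf 1_E$. In $L^2(\Omega)$, let $P_r$ be the orthogonal projection onto $X_r$, and $P_r^0$ the one onto the Dirichlet eigenfunctions of $-\Delta$ on $\Omega$ with eigenvalue at most $r^2$.

\begin{theorem}\label{th-main}
Let $d\ge2$, let $\Omega$ be any bounded open set, and let $b$ satisfy (\ref{h1}). Then, as $r\to\infty$,
\begin{equation}\label{weyl}
N(r)=c_d|E|\,r^d+o(r^d).
\end{equation}
For each $\eps>0$, only $o(r^d)$ of the eigenvalues counted by $N(r)$ have $|\Re\la|>\eps|\la|$. Moreover,
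\begin{equation}\label{local}
\big\|P_r-\chi P^0_r\chi\big\|_{\fS_1}=o(r^d).
\end{equation}
\end{theorem}

Formula (\ref{local}) is a local Weyl law. To leading order in trace norm, the oscillating modes span the same space as the undamped modes cut off to $E$.

Assumption (\ref{h1}) cannot be dropped, nor replaced by H\"older continuity.

\begin{theorem}\label{th-counter}
Let $d\ge2$ and $0<\sigma<|\Omega|$. There is a closed set $F\subset\R$ such that the coefficients $b(x)=\dist(x_1,F)^\a$, $\a>0$, have $|E|>|\Omega|-\sigma$ and
$$
\lim_{r\to\infty}\frac{N(r)}{r^d}=
\begin{cases} c_d|E| & \mbox{if }\a\ge1,\\ 0&\mbox{if }0<\a<1.\end{cases}
$$
\end{theorem}

For the last theorem, let $\Omega_0\subset\Omega$ be a $C^\infty$ open set whose interface $\Gamma=\partial\Omega_0\cap\Omega$ is non-empty and compact. Put $\Omega_1=\Omega\setminus\overline{\Omega_0}$. Assume, for some $\a\in[0,1)$ and $c,C>0$, that
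\begin{equation}\label{h2}
b=0\ \mbox{ in }\Omega_0,\qquad c\,\dist(x,\Gamma)^\a\le b(x)\le C\dist(x,\Gamma)^\a\ \mbox{ in }\Omega_1. \tag{H2}
\end{equation}
Let $\nu_j^2$, with $\nu_j>0$, be the Dirichlet eigenvalues of $\Omega_0$, and set
$$
N_D(r)=\#\{j:\nu_j\le r\},\qquad \theta=\frac{1-\a}{2-\a}.
$$

\begin{theorem}\label{th-sharp}
Let $d\ge1$, assume (\ref{h2}), and fix $0<\eps<\pi/6$. There is $C>0$ such that every eigenvalue of $\cA$ with $0<\arg\la\le\pi-\eps$ satisfies
\begin{equation}\label{free}
\min_j|\la-i\nu_j|\le C|\la|^{-\theta}.
\end{equation}
The number $N_\eps(r)$ of these eigenvalues with $|\la|\le r$, counted with multiplicity, satisfies
\begin{equation}\label{compare}
|N_\eps(r)-N_D(r)|\le C\big(1+\#\{j:|\nu_j-r|\le Cr^{-\theta}\}\big),\qquad r\ge1 .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{th-sharp} the following hold.
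\begin{enumerate}
\item[(i)] $N_\eps(r)=c_d|\Omega_0|r^d+O(r^{d-1})$. If $d\ge2$ and the periodic billiard trajectories of $\Omega_0$ have measure zero, then
$$
N_\eps(r)=c_d|\Omega_0|r^d-\tfrac14c_{d-1}|\partial\Omega_0|r^{d-1}+o(r^{d-1}).
$$
\item[(ii)] $\limsup_{t\to\infty}t^{1/\theta}\|e^{t\cA}\cA^{-1}\|>0$.
\item[(iii)] If $\Omega=(-1,1)$ and $\Omega_0=(-1,0)$, then all but finitely many eigenvalues in the sector are simple and form one sequence $\la_n=i\pi n+O(n^{-\theta})$.
\end{enumerate}
\end{corollary}

As a by-product, (ii) shows that the decay rate of \cite{HLZ} cannot be improved.

\section{Counting the Oscillating Modes (Proof of Theorems \ref{th-main} and \ref{th-counter})}

We compute modulo operators that are the sum of one of small norm and one of small rank. This device is familiar from \cite{BiS,Tyr}.

For a bounded operator $T$ between Hilbert spaces and $s>0$, let $n(s,T)$ be the least rank of an operator $T'$ with $\|T-T'\|\le s$. If $T$ is compact, this is the number of its singular values greater than $s$. Recall that
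\begin{equation}\label{kyfan}
\begin{array}{c}
n(s+s',T+T')\le n(s,T)+n(s',T'),\qquad n(ss',TT')\le n(s,T)+n(s',T'),\\ \noalign{\medskip}
n(s,T)=n(s,T^*)=n(s^2,T^*T),\qquad n(s,T)\le n(s,T')\ \mbox{ if }0\le T\le T'.
\end{array}
\end{equation}
For a family $T=(T_r)_{r\ge1}$ put
$$
\bar n(s,T)=\limsup_{r\to\infty}r^{-d}n(s,T_r).
$$
Call the family \emph{tame} if $\bar n(s,T)\to0$ as $s\to\infty$, and \emph{negligible} if $\bar n(s,T)=0$ for every $s>0$. Write $T\equiv T'$ if $T-T'$ is negligible.

By (\ref{kyfan}), sums, products and adjoints of tame families are tame, and these operations respect $\equiv$. Moreover, $T^*T\equiv0$ implies $T\equiv0$, and so does $0\le T\le T'\equiv0$. Uniformly bounded families are tame. By Lemma \ref{l-BS}, so is $J_r=rJ$.

\begin{lemma}\label{l-fc}
Let $S,S',T$ be tame, with $S,S'$ self-adjoint and $ST\equiv TS'$. Then $f(S)T\equiv Tf(S')$ for every continuous $f:\R\to\R$.
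\end{lemma}

\begin{proof}
This is clear for polynomials. Given $s,\eta>0$, choose $K$ such that $\bar n(K,\cdot)\le\eta$ for each of $S,S',T$. Choose a polynomial $p$ with $|f-p|\le s/K$ on $[-K,K]$. Then
$$
n\big(s,(f-p)(S)T\big)\le n(K,S)+n(K,T),
$$
and likewise for $T(f-p)(S')$. Hence $\bar n\big(3s,f(S)T-Tf(S')\big)\le4\eta$.
\end{proof}

Let $G_r=(I+rB)^{-1}$, a self-adjoint contraction on $V$. The coefficient $b$ enters the argument only through the relation
\begin{equation}\label{claim}
J_rG_r\equiv\chi J_r .
\end{equation}
We postpone its proof to Lemma \ref{l-geom}. Until then, we use only that $\chi$ is the indicator of some measurable set for which (\ref{claim}) holds. Introduce the following tame families on $L^2(\Omega)$:
$$
y=rY=J_rW,\qquad k=J_rJ_r^*,\qquad h=\chi k\chi .
$$

\begin{lemma}\label{l-skew}
Relation (\ref{claim}) implies $\chi k\equiv h$, $\ yy^*\equiv h$ and $\ y+y^*\equiv0$.
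\end{lemma}

\begin{proof}
\noindent{\bf Step I.} By (\ref{claim}), $\chi k\equiv J_rG_rJ_r^*$, which is self-adjoint. So $\chi k\equiv k\chi$, and therefore $\chi k\equiv h$.

Multiply (\ref{riccati}) by $r$ and add $W$. This gives $(I+rB)W=W-Wy-J_r^*$. The right side is tame, so applying $J_rG_r$ yields
$$
y=J_rG_r(W-Wy-J_r^*)\equiv\chi(y-y^2-k).
$$
Multiplying by $I-\chi$ shows that $y\equiv\chi y$. It follows that $\chi(y^2+k)\equiv0$, and hence
\begin{equation}\label{square}
y^2\equiv\chi y^2\equiv-h .
\end{equation}

\noindent{\bf Step II.} Since $W$ is a contraction, the family $g=\chi J_r(I-WW^*)J_r^*\chi$ satisfies
$$
0\le g\le h,\qquad g\equiv h-yy^* .
$$
By (\ref{square}), $h$ commutes with $y$ modulo negligible families. The same is then true for $y^*$ and $g$. Using (\ref{square}), its adjoint and Lemma \ref{l-fc}, we get
$$
ygy^*\equiv hyy^*-h^2\equiv-hg\equiv-h^{1/2}gh^{1/2}.
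$$
Both $ygy^*$ and $h^{1/2}gh^{1/2}$ are non-negative, so both are negligible. Thus $g^{1/2}h^{1/2}\equiv0$, and
$$
0\le g^2\le g^{1/2}hg^{1/2}\equiv0 .
$$
Hence $g\equiv0$, that is, $yy^*\equiv h$.

\noindent{\bf Step III.} Put $z=y+y^*$. The first two steps give $yz\equiv0$, and so $hz\equiv-y^2z\equiv0$. Then $(y^*z)^*(y^*z)\equiv zhz\equiv0$, whence $y^*z\equiv0$. Finally $z^2=yz+y^*z\equiv0$, and $z\equiv0$.
\end{proof}

We now deduce Theorem \ref{th-main}. By Lemma \ref{l-BS}, $Y\in\fS_q$ for $q>d$. Apply Lemma \ref{l-RM} with the subspaces $X_r$, and put $D=\mathcal DY$.

Since $d\ge2$, we can fix $1<p<d<q<\infty$. By Lemma \ref{l-skew}, the operator $S=Y+Y^*$ satisfies $n(1/r,S)=o(r^d)$. Write $S=S_r'+S_r''$, where $S_r'$ is the spectral part of $S$ outside $[-1/r,1/r]$. Then
$$
\|S'_r\|_{\fS_p}^p=o(r^{d-p}),\qquad \|S''_r\|_{\fS_q}^q=o(r^{d-q}).
$$
Consequently, for every $s>0$,
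$$
n(2s,r\,\mathcal TS)\le (r/s)^p\|\mathcal TS_r'\|^p_{\fS_p}+(r/s)^q\|\mathcal TS_r''\|^q_{\fS_q}=o(r^d).
$$
The same bound holds for $\mathcal DS=D+D^*$. We have shown that
\begin{equation}\label{normal}
y\equiv rD,\qquad r(D+D^*)\equiv0 .
\end{equation}

The second relation says that only $o(r^d)$ indices $j$ have $|\Re\mu_j|>\eps/r$. If $|\la|\le r$ and $|\Re\la|>\eps|\la|$, then $|\Re(1/\la)|>\eps/r$. This proves the statement on real parts. It also shows that $Y$ has only $o(r^d)$ real eigenvalues of modulus at least $1/r$. Put $a=r^2DD^*$ and $\Theta=\mathbf 1_{[1,\infty)}$. By Lemma \ref{l-RM}(i) and (ii),
\begin{equation}\label{rank}
\operatorname{rank}\big(\Theta(a)-P_r\big)=o(r^d).
\end{equation}

The first relation in (\ref{normal}) and Lemma \ref{l-skew} give $a\equiv h=(\chi J_r)(\chi J_r)^*$. Lemma \ref{l-BS} and (\ref{kyfan}) therefore yield
\begin{equation}\label{counta}
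n(s,a)=c_d\,s^{-d/2}r^d\int_\Omega\chi\,dx+o(r^d)\qquad\mbox{for every }s>0 .
\end{equation}
Taking $s$ close to $1$ and using (\ref{rank}), we obtain (\ref{weyl}).

To prove (\ref{local}), let $0<\delta<1/2$, and let $f$ be continuous and equal to $\Theta$ outside $(1-\delta,1)$. Since $f(0)=0$, we have $f(h)=f(h)\chi$. Lemma \ref{l-fc}, applied to $a\equiv h$ and to $h\chi\equiv\chi k$, gives
$$
f(a)\equiv f(h)\equiv\chi f(k)\chi .
$$
Note that $\Theta(k)=P_r^0$. By (\ref{counta}) and Lemma \ref{l-BS}, the operators $f(a)-\Theta(a)$ and $f(k)-\Theta(k)$ have rank at most $C\delta r^d$ for large $r$. As $\delta$ is arbitrary, $P_r\equiv\chi P_r^0\chi$. The difference of these two families is negligible, uniformly bounded and of rank $O(r^d)$. Its trace norm is therefore $o(r^d)$.

It remains to establish (\ref{claim}).

\begin{lemma}\label{l-geom}
Under (\ref{h1}), relation (\ref{claim}) holds with $\chi=\mathbf 1_E$.
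\end{lemma}

\begin{proof}
For $w\in V$, put $u=G_rw$ and $v=w-u=rBu$. Then
\begin{equation}\label{apriori}
\int_\Omega(1+rb)|\nabla u|^2dx\le\|w\|_V^2,\qquad\|v\|_V\le\|w\|_V,\qquad \Delta v=\dv(rb\nabla u)\ \mbox{ in }\Omega .
\end{equation}

\noindent{\bf Step I: the damped set.} Fix $K>0$. For $r\ge K$, the map $G_r$ is a contraction from $V$ to $H_0^1(\Omega)$ with the norm of Lemma \ref{l-BS} for the weight $1+Kb$. Hence
$$
\bar n\big(s,(I-\chi)J_rG_r\big)\le c_d\,s^{-d}\int_{\{b>0\}}(1+Kb)^{-d/2}dx .
$$
Letting $K\to\infty$ gives $(I-\chi)J_rG_r\equiv0$.

\noindent{\bf Step II: the undamped set.} We must show that $\chi J_r(I-G_r)\equiv0$. Let $\omega_r(x)=r^d(1+r|x|)^{-d-2}$. By (\ref{h1}) and dominated convergence,
$$
r(\omega_r*b)(x)=(d+2)\int_0^\infty(1+\tau)^{-d-3}\Big(r^{d+1}\int_{|x'-x|<\tau/r}b\,dx'\Big)d\tau\longrightarrow0
$$
for almost every $x\in E$. By Egorov's theorem the convergence is uniform on compact sets $E'\subset E$ with $|E\setminus E'|$ arbitrarily small. Lemma \ref{l-BS} gives $\bar n(s,\mathbf 1_{E\setminus E'}J_r)=c_ds^{-d}|E\setminus E'|$. So it suffices to show that, for such a set $E'$, the family $w\mapsto r\mathbf 1_{E'}v$ is negligible.

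Choose $\psi\in C_c^\infty(\Omega)$ equal to $1$ on $E'$. Choose $\varphi\in C_c^\infty(\R^d;[0,1])$ equal to $1$ on the unit ball. For $0<\eta<1$ let
$$
m_1(\xi)=\varphi(\xi/\eta),\qquad m_2(\xi)=\varphi(\eta\xi)-\varphi(\xi/\eta),\qquad m_3(\xi)=1-\varphi(\eta\xi).
$$
Our family is $T_1+T_2+T_3$, where $T_lw=r\mathbf 1_{E'}\,m_l(-i\nabla/r)(\psi v)$. Clearly $\|T_3\|\le C_\psi\eta$.

The operator $\mathbf 1_{E'}m_1(-i\nabla/r)\psi$ has squared Hilbert-Schmidt norm at most $C\eta^dr^d$. Applying the product rule in (\ref{kyfan}) with $s=(s\eta^{1/2})\eta^{-1/2}$, we find
$$
\bar n(s,T_1)\le Cs^{-2}\eta^{d-1}+C\eta^{d/2}.
$$

To estimate $T_2$, put $\Phi=rb\nabla u$. By (\ref{apriori}), $\|\Phi\|_{L^2}\le Cr^{1/2}\|w\|_V$, and
$$
\Delta(\psi v)=\dv(\psi\Phi)+\Psi\ \mbox{ in }\R^d,\qquad \|\Psi\|_{L^2}\le C_\psi r^{1/2}\|w\|_V .
$$
Since $m_2\in C_c^\infty(\R^d\setminus\{0\})$, we can divide by the symbol of $\Delta$. The contribution of $\Psi$ to $T_2w$ is $O(r^{-1/2})\|w\|_V$ in $L^2$. The contribution of $\psi\Phi$ is its convolution with a kernel bounded by $C_\eta\omega_r$. By the Cauchy-Schwarz inequality,
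$$
(\omega_r*|\Phi|)^2\le r(\omega_r*b)\cdot\omega_r*\big(rb|\nabla u|^2\big).
$$
The first factor tends to zero uniformly on $E'$. The second has integral at most $C\|w\|_V^2$. Hence $\|T_2\|\to0$ as $r\to\infty$, for each fixed $\eta$.

It follows that $\bar n(3s,T_1+T_2+T_3)\le Cs^{-2}\eta^{d-1}+C\eta^{d/2}$ whenever $C_\psi\eta\le s$. The left side does not depend on $\eta$, so it vanishes. This proves the lemma, and with it Theorem \ref{th-main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-counter}]
Take
$$
F=\R\setminus\bigcup_{l\ge l_0}\ \bigcup_{m\in\mathbb Z}\big(m2^{-l},\ m2^{-l}+l^{-2}2^{-l}\big).
$$
Then $|\Omega\setminus E|\le C\sum_{l\ge l_0}l^{-2}<\sigma$ if $l_0$ is large. For $\a\ge1$ the coefficient is Lipschitz on $\Omega$, and Theorem \ref{th-main} applies.

Let $0<\a<1$. We show that $J_rG_r\equiv0$. This is (\ref{claim}) with $\chi=0$, so (\ref{rank}) and (\ref{counta}) will give $N(r)=o(r^d)$.

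Fix $0<\eta<1$. For large $r$, choose $l$ with $2^{-l}\le\eta/r<2^{1-l}$. Tile $\R^d$ by boxes $I\times Q$, where $I$ is a dyadic interval of length $2^{-l}$ and $Q\subset\R^{d-1}$ is a cube of side $\eta^{-2}/r$. At most $C\eta^{2d-3}r^d\le C\eta r^d$ boxes meet $\Omega$. Each $I$ contains an interval $I'$ of length $|I|/(3l^2)$ on which $\dist(x_1,F)\ge|I'|$.

Let $u=G_rw$, extended by zero, and suppose that $u$ has mean zero on every $I'\times Q$. This imposes at most $C\eta r^d$ linear conditions on $w$. Integration in $x_1$ and Poincar\'e's inequality on $I'\times Q$ give
\begin{align*}
\int_{I\times Q}|u|^2&\le2|I|^2\int_{I\times Q}|\partial_1u|^2+\frac{2|I|}{|I'|}\int_{I'\times Q}|u|^2\\
&\le\frac{2\eta^2}{r^2}\int_{I\times Q}|\nabla u|^2+\frac{C\,l^2}{\eta^4r^2|I'|^{\a}}\int_{I\times Q}b|\nabla u|^2 .
\end{align*}
Summing over the boxes and using (\ref{apriori}), we obtain
$$
r^2\|u\|_{L^2}^2\le\big(2\eta^2+C_\eta r^{\a-1}(\log r)^4\big)\|w\|_V^2 .
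$$
Thus $\bar n(2\eta,J_rG_r)\le C\eta$ for every $\eta$, and $J_rG_r\equiv0$.
\end{proof}

\section{Location of the Eigenvalues (Proof of Theorem \ref{th-sharp})}

Assume (\ref{h2}). Since $\cA$ is dissipative, the eigenvalues in question lie in the sector
$$
\Sigma=\{\la=\rho e^{i\phi}:\ \rho>0,\ \pi/3+\eps\le\phi\le\pi-\eps\}.
$$
We reduce the eigenvalue problem to the interface. To do so, we first reverse the sign of the mass in $\Omega_0$, and consider on $V$ the form
$$
q_\la(w,w')=\int_\Omega(1+\la b)\nabla w\cdot\nabla\bar w'+\la^2\int_{\Omega_1}w\bar w'-\la^2\int_{\Omega_0}w\bar w' .
$$
The subscript $\Gamma$ refers to $L^2(\Gamma)$. The length $\rho^{-1/(2-\a)}$ in the next proof is the one used in \cite{HLZ}.

\begin{lemma}\label{l-R}
For $\la\in\Sigma$ with $\rho$ large, and $g\in L^2(\Gamma)$, there is a unique $w\in V$ with $q_\la(w,\cdot)=\langle g,\cdot\rangle_\Gamma$. The operator $R(\la):g\mapsto w|_\Gamma$ satisfies $\|R(\la)\|\le C\rho^{-1-\theta}$.
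\end{lemma}

\begin{proof}
The form $e^{-i\phi/2}q_\la$ is coercive up to a compact term. So it defines a Fredholm operator of index zero, and an a priori estimate suffices. Set
$$
\mathcal E=\int_\Omega\big((1+\rho b)|\nabla w|^2+\rho^2|w|^2\big)dx,\qquad \ell=\rho^{-\frac1{2-\a}}=\rho^{\theta-1}.
$$
Let $t$ be the signed distance to $\Gamma$, positive in $\Omega_1$, and use normal coordinates $(x',t)$ near $\Gamma$. For $0\le t,t'\le\ell$,
$$
|w(x',t)-w(x',t')|^2\le C\ell^{1-\a}\int_0^\ell s^\a|\partial_sw(x',s)|^2ds .
$$
Averaging in $t'$ and integrating over $\Gamma$ gives
\begin{equation}\label{trace}
\sup_{0\le t\le\ell}\|w(\cdot,t)\|_\Gamma^2\le C\big(\ell^{1-\a}\rho^{-1}+\ell^{-1}\rho^{-2}\big)\mathcal E\le C\rho^{-1-\theta}\mathcal E .
\end{equation}
Put $\mathcal F=\|g\|_\Gamma(\rho^{-1-\theta}\mathcal E)^{1/2}$. Test the equation with $w$, multiply by $e^{-3i\phi/2}$ and take real parts. Both $\la e^{-3i\phi/2}$ and $\la^2e^{-3i\phi/2}$ have real part comparable to their modulus. Hence
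\begin{equation}\label{first}
\mathcal E\le C\Big(\int_\Omega|\nabla w|^2+\rho^2\int_{\Omega_0}|w|^2\Big)+C\mathcal F .
\end{equation}

We now estimate the bracket. Consider the numbers $\delta=3^m/\rho$, $m=0,1,\dots$, with $3\delta\le\rho^{\theta/2-1}$. There are at least $c\log\rho$ of them, and the layers $\{\delta<t<3\delta\}$ are disjoint. So one of these layers contributes at most $C\mathcal E/\log\rho$ to $\mathcal E$. Fix that $\delta$. By (\ref{h2}) and (\ref{trace}),
\begin{equation}\label{layer}
\int_{t>\delta}|\nabla w|^2\le C\rho^{\a-1}\mathcal E,\qquad \rho^2\int_{0<t<\delta}|w|^2\le C\rho^{-\theta/2}\mathcal E .
\end{equation}

Take a smooth function $\zeta$ with $\zeta=0$ on $(-\infty,-1]$ and $\zeta=1$ on $[0,\infty)$. On the set $\{t<\delta\}$, which contains $\Omega_0$, define the reflection
$$
\tilde w(x',t)=\zeta(\rho t)\,w(x',2\delta-t),
$$
extended by zero. It involves only values of $w$ in the chosen layer. By (\ref{h2}), $b(x',t)\le Cb(x',2\delta-t)$ on its support. Therefore
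$$
\int_{t<\delta}\big((1+\rho b)|\nabla\tilde w|^2+\rho^2|\tilde w|^2\big)\le C\mathcal E/\log\rho .
$$
The function $(w-\tilde w)\mathbf 1_{t<\delta}$ belongs to $V$. Test the equation with it, multiply by $e^{-i\phi/2}$ and take real parts. After this rotation, each of $1$, $\la$ and $-\la^2$ has real part comparable to its modulus. We bound the terms containing $\tilde w$ by the Cauchy-Schwarz inequality, the mass in $\{0<t<\delta\}$ by (\ref{layer}), and the term on $\Gamma$ by (\ref{trace}). The result is
$$
\int_{t<\delta}|\nabla w|^2+\rho^2\int_{\Omega_0}|w|^2\le C(\log\rho)^{-1/2}\mathcal E+C\mathcal F .
$$
Together with (\ref{first}) and (\ref{layer}), this gives $\mathcal E\le C\mathcal F$ for large $\rho$. Thus $\mathcal E\le C\rho^{-1-\theta}\|g\|_\Gamma^2$, and (\ref{trace}) finishes the proof.
\end{proof}

We use the argument principle of Gohberg and Sigal \cite{GS}. Let $T(\la)$ be a finitely meromorphic Fredholm family inside a closed contour $\gamma$, holomorphic and invertible on $\gamma$. Let $\ind_\gamma T$ be the number of its characteristic values minus the number of its poles inside $\gamma$, with multiplicities. This integer is additive under products. One has $\ind_\gamma(I+K)=0$ if $\|K\|<1$ on $\gamma$. If $K$ has bounded finite rank, then $\ind_\gamma(I+K)$ is the winding number of $\det(I+K)$.

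Let $A_0$ be the Dirichlet operator $-\Delta$ on $\Omega_0$, with real orthonormal eigenfunctions $\varphi_j$, and let $\partial_n$ be the outer normal derivative of $\Omega_0$. For $s=0,1$, define $\mathbb L_s(\la):D(A_0)\times V\to L^2(\Omega_0)\times V^*$ by
$$
\mathbb L_s(\la)(v,w)=\Big((A_0+\la^2)v+2\la^2w|_{\Omega_0},\ \ q_\la(w,\cdot)+s\langle\partial_nv,\cdot\rangle_\Gamma\Big).
$$
The family $\mathbb L_0$ is triangular. By Lemma \ref{l-R}, its large characteristic values in $\Sigma$ are the points $i\nu_j$.

For $s=1$, extend $v$ by zero and put $u=v+w$. The first component becomes $(A_0-\la^2)v+2\la^2u|_{\Omega_0}$, and $A_0-\la^2$ is invertible in $\Sigma$. By Green's formula, the sum of the two components is the functional
$$
\big\langle(I+\la B+\la^2J^*J)u,\cdot\big\rangle_V .
$$
So the characteristic values of $\mathbb L_1$ in $\Sigma$ are the eigenvalues of $\cA$, with the same multiplicities.

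Write $\mathbb L_1=\mathbb L_0+XX'$, where $Xg=(0,\langle g,\cdot\rangle_\Gamma)$ and $X'(v,w)=\partial_nv|_\Gamma$. Let $(v,w)=\mathbb L_0^{-1}Xg$. Then $w|_\Gamma=Rg$ and $-\Delta w=\la^2w$ in $\Omega_0$. Therefore
$$
(\nu_j^2-\la^2)\int_{\Omega_0}w\varphi_j=-\langle Rg,\partial_n\varphi_j\rangle_\Gamma,\qquad v=-2\la^2(A_0+\la^2)^{-1}w|_{\Omega_0}.
$$
It follows that $X'\mathbb L_0^{-1}X=MR$, where
$$
M(\la)=\sum_jm_j(\la)\langle\cdot,\psi_j\rangle_\Gamma\,\psi_j,\qquad
m_j(\la)=\frac{2\la^2\nu_j^2}{\nu_j^4-\la^4},\qquad\psi_j=\nu_j^{-1}\partial_n\varphi_j|_\Gamma .
$$
After adding identity blocks, the families $I+\mathbb L_0^{-1}XX'$ and $I+X'\mathbb L_0^{-1}X$ differ by triangular factors with unit diagonal. So a large $\la\in\Sigma\setminus\{i\nu_j\}$ is an eigenvalue of $\cA$ exactly when $I+MR$ is not invertible. For contours in the same region that avoid the eigenvalues and the points $i\nu_j$,
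\begin{equation}\label{index}
\#\{\mbox{eigenvalues of }\cA\mbox{ inside }\gamma\}-\#\{j:i\nu_j\mbox{ inside }\gamma\}=\ind_\gamma(I+MR).
\end{equation}

For a set $\mathcal J$ of indices, let $M_{\mathcal J}$ be the part of the series $M$ with $j\in\mathcal J$.

\begin{lemma}\label{l-M}
There are $\Lambda,\rho_0>0$, independent of $\mathcal J$, such that $\|M_{\mathcal J}(\la)R(\la)\|\le1/4$ whenever $\la\in\Sigma$, $\rho\ge\rho_0$, and $|\la-i\nu_j|\ge\Lambda\rho^{-\theta}$ for all $j\in\mathcal J$.
\end{lemma}

\begin{proof}
Let $s\ge1$, and let $v$ be a combination of the $\varphi_j$ with $|\nu_j-s|\le1$. Rellich's identity gives, with norms in $L^2(\Omega_0)$ on the right,
$$
\|\partial_nv\|_\Gamma^2\le C\big(\|\nabla v\|^2+s^2\|v\|^2+\|(\Delta+s^2)v\|\,\|\nabla v\|\big)\le Cs^2\|v\|^2 .
$$
This is the quasi-orthogonality estimate of \cite{BH}:
\begin{equation}\label{cluster}
\Big\|\sum_{|\nu_j-s|\le1}z_j\psi_j\Big\|_\Gamma^2\le C\sum_j|z_j|^2 .
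\end{equation}
In $\Sigma$, the numbers $|\la\pm\nu_j|$ and $|\la+i\nu_j|$ are comparable to $\rho+\nu_j$. Hence
\begin{equation}\label{mj}
|m_j(\la)|\le\frac{C\rho^2}{(\rho+\nu_j)\,|\la-i\nu_j|}.
\end{equation}
Group the $\nu_j$ into unit intervals, and use $|\la-i\nu_j|\ge\max\{\Lambda\rho^{-\theta},|\rho-\nu_j|\}$. By (\ref{cluster}) and (\ref{mj}), the grouped series converges in norm, and
$$
\|M_{\mathcal J}\|\le C\rho\big(\Lambda^{-1}\rho^\theta+\log\rho\big).
$$
Lemma \ref{l-R} gives $\|M_{\mathcal J}R\|\le C(\Lambda^{-1}+\rho^{-\theta}\log\rho)$, as required.
\end{proof}

Taking for $\mathcal J$ the set of all indices proves (\ref{free}) for $|\la|\ge\rho_0$. The finitely many remaining eigenvalues are absorbed in the constant.

To prove (\ref{compare}) we follow the finite-rank method of Markus and Matsaev \cite{MM}. Put $\delta_s=2\Lambda s^{-\theta}$. Fix a large $r_0$ and let $r\ge2r_0$. Suppose that neither $r_0$ nor $r$ is one of the $\nu_j$ or the modulus of a non-real eigenvalue. Let $\gamma$ be the boundary of $\{\la\in\Sigma:r_0\le|\la|\le r\}$. For $s\in\{r_0,r\}$ let
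$$
\mathcal J_s=\{j:|\nu_j-s|\le5\delta_s\}.
$$
Put $\mathcal J=\mathcal J_{r_0}\cup\mathcal J_r$, $\kappa=\#\mathcal J$ and $M'=M-M_{\mathcal J}$.

Lemma \ref{l-M} gives $\|M'R\|\le1/4$ on $\gamma$ and on the two discs $|\la-is|\le4\delta_s$. So the index in (\ref{index}) is the winding number of
$$
f=\det(I+K),\qquad K=(I+M'R)^{-1}M_{\mathcal J}R,\qquad\operatorname{rank}K\le\kappa .
$$
Remove from $\gamma$ the two short arcs on which $|\la-is|\le\delta_s$. On the two remaining pieces $|\Re\la|\ge\Lambda\rho^{-\theta}$, and so $\|K\|\le1/3$. The argument of $f$ changes by at most $\pi\kappa$ along each piece.

It remains to treat the short arc around $is$. We have
$$
f=\det\Big(I+\big[\,m_j\,\langle R(I+M'R)^{-1}\psi_l,\psi_j\rangle_\Gamma\big]_{j,l\in\mathcal J}\Big).
$$
On the disc $|\la-is|\le4\delta_s$, the matrix of inner products has norm at most $Cs^{-1-\theta}$, by (\ref{cluster}) and Lemma \ref{l-R}. By (\ref{mj}), the functions $(\la-i\nu_j)m_j(\la)$ are holomorphic and $O(s)$ there. Multiply the rows with $j\in\mathcal J_s$ by $(\la-i\nu_j)/\delta_s$. The resulting matrix is holomorphic and uniformly bounded on the disc. Its determinant
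$$
f_s(\la)=f(\la)\prod_{j\in\mathcal J_s}\frac{\la-i\nu_j}{\delta_s}
$$
therefore satisfies $|f_s|\le C^\kappa$. At the point $is+\delta_s$ we have $\|K\|\le1/3$, so $|f_s(is+\delta_s)|\ge(2/3)^\kappa$.

By Jensen's formula, $f_s$ has $O(\kappa)$ zeros in the concentric disc of radius $3\delta_s$. After these are divided out, the Borel-Carath\'eodory inequality shows that the argument of the quotient changes by $O(\kappa)$ along the short arc. Each linear factor contributes at most $2\pi$. Hence the winding number of $f$ is $O(\kappa)$.

Since $r_0$ is fixed, (\ref{index}) now gives (\ref{compare}) for the values of $r$ considered. The other values follow by right continuity of the counting functions, after enlarging $C$. This proves Theorem \ref{th-sharp}.

\begin{proof}[Proof of Corollary \ref{cor}]
Both formulas in (i) hold for $N_D$, by the theorems of Seeley \cite{See} and Ivrii \cite{Iv}. They imply that the right side of (\ref{compare}) is $O(r^{d-1})$ and $o(r^{d-1})$, respectively. This proves (i).

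In particular, there are arbitrarily large eigenvalues with $|\Re\la|\le C|\la|^{-\theta}$. At $t=|\la|^\theta$ we get $\|e^{t\cA}\cA^{-1}\|\ge e^{t\Re\la}/|\la|\ge ct^{-1/\theta}$, which is (ii).

In (iii) we have $\nu_n=\pi n$. By Lemma \ref{l-M} and (\ref{index}), the disc $|\la-i\pi n|<1$ contains exactly one eigenvalue, counted with multiplicity, when $n$ is large. Now apply (\ref{free}).
\end{proof}

\section{Conclusion}

For $d\ge2$ and under (\ref{h1}), the non-real spectrum of (\ref{system}) determines the measure of the undamped set, and the leading term of its counting function depends on nothing else. The table collects the results.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
coefficient $b$ & dimension & number of eigenvalues \\ \hline
(\ref{h1}), for example Lipschitz or BV & $d\ge2$ & $N(r)=c_d|E|r^d+o(r^d)$ \\ \hline
the example of Theorem \ref{th-counter}, $0<\a<1$ & $d\ge2$ & $N(r)=o(r^d)$, although $|E|>0$ \\ \hline
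(\ref{h2}), $0\le\a<1$ & $d\ge1$ & $N_\eps(r)=c_d|\Omega_0|r^d+O(r^{d-1})$ \\ \hline
\end{tabular}
\end{center}

Three questions are not settled here. Theorem \ref{th-main} does not cover a string with a general coefficient, because triangular truncation is unbounded on $\fS_1$. We have no remainder estimate for $\a\ge1$; for $\a>1$ the frozen roots suggest the order $r^{d-1/\a}$. Finally, Theorem \ref{th-sharp} leaves out a sector around the negative axis. For $d\ge2$, Theorem \ref{th-main} shows that this sector contains only $o(r^d)$ non-real eigenvalues of modulus at most $r$, but we do not determine their number or position.

\begin{thebibliography}{99}\small

\bibitem{ARSVG} M. Alves, J. Mu\~noz Rivera, M. Sep\'ulveda, O. Vera Villagr\'an and M. Zegarra Garay, The asymptotic behavior of the linear transmission problem in viscoelasticity, \emph{Math. Nachr.} 287 (2014), 483--497.

\bibitem{BH} A. H. Barnett and A. Hassell, Boundary quasi-orthogonality and sharp inclusion bounds for large Dirichlet eigenvalues, \emph{SIAM J. Numer. Anal.} 49 (2011), 1046--1063.

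\bibitem{BiS} M. Sh. Birman and M. Z. Solomyak, Spectral asymptotics of nonsmooth elliptic operators I, II, \emph{Trudy Moskov. Mat. Obshch.} 27 (1972), 3--52; 28 (1973), 3--34.

\bibitem{Burq} N. Burq, Decays for Kelvin-Voigt damped wave equations I: the black box perturbative method, arXiv:1904.08318.

\bibitem{BS1} N. Burq and C. Sun, Decay for the Kelvin-Voigt damped wave equation: piecewise smooth damping, arXiv:2007.12994.

\bibitem{BS2} N. Burq and C. Sun, Decay rates for Kelvin-Voigt damped wave equations II: the geometric control condition, arXiv:2010.05614.

\bibitem{CLL} S. Chen, K. Liu and Z. Liu, Spectrum and stability for elastic systems with global or local Kelvin-Voigt damping, \emph{SIAM J. Appl. Math.} 59 (1998), 651--668.

\bibitem{Dav} K. R. Davidson, \emph{Nest Algebras}, Longman, 1988.

\bibitem{EG} L. C. Evans and R. F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.

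\bibitem{FW} A. Figotin and A. Welters, Lagrangian framework for systems composed of high-loss and lossless components, \emph{J. Math. Phys.} 55 (2014), 062902.

\bibitem{GK1} I. C. Gohberg and M. G. Krein, \emph{Introduction to the Theory of Linear Nonselfadjoint Operators}, Amer. Math. Soc., 1969.

\bibitem{GK2} I. C. Gohberg and M. G. Krein, \emph{Theory and Applications of Volterra Operators in Hilbert Space}, Amer. Math. Soc., 1970.

\bibitem{GS} I. C. Gohberg and E. I. Sigal, An operator generalization of the logarithmic residue theorem and the theorem of Rouch\'e, \emph{Math. USSR-Sb.} 13 (1971), 603--625.

\bibitem{GWZ} B.-Z. Guo, J.-M. Wang and G.-D. Zhang, Spectral analysis of a wave equation with Kelvin-Voigt damping, \emph{Z. Angew. Math. Mech.} 90 (2010), 323--342.

\bibitem{HLZ} Z.-J. Han, Z. Liu and Q. Zhang, Sharp stability of a string with local degenerate Kelvin-Voigt damping, \emph{Z. Angew. Math. Mech.} 102 (2022).

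\bibitem{Iv} V. Ivrii, Second term of the spectral asymptotic expansion of the Laplace-Beltrami operator on manifolds with boundary, \emph{Funct. Anal. Appl.} 14 (1980), 98--106.

\bibitem{KL} M. G. Krein and H. Langer, On some mathematical principles in the linear theory of damped oscillations of continua I, II, \emph{Integral Equations Operator Theory} 1 (1978), 364--399, 539--566.

\bibitem{LZ} Z. Liu and Q. Zhang, Stability of a string with local Kelvin-Voigt damping and nonsmooth coefficient at interface, \emph{SIAM J. Control Optim.} 54 (2016), 1859--1871.

\bibitem{MM} A. S. Markus and V. I. Matsaev, Comparison theorems for spectra of linear operators and spectral asymptotics, \emph{Trudy Moskov. Mat. Obshch.} 45 (1982), 133--181.

\bibitem{Ren} M. Renardy, On localized Kelvin-Voigt damping, \emph{Z. Angew. Math. Mech.} 84 (2004), 280--283.

\bibitem{Rin} J. R. Ringrose, Super-diagonal forms for compact linear operators, \emph{Proc. London Math. Soc.} 12 (1962), 367--384.

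\bibitem{See} R. Seeley, An estimate near the boundary for the spectral function of the Laplace operator, \emph{Amer. J. Math.} 102 (1980), 869--902.

\bibitem{Sj} J. Sj\"ostrand, Asymptotic distribution of eigenfrequencies for damped wave equations, \emph{Publ. Res. Inst. Math. Sci.} 36 (2000), 573--611.

\bibitem{Tyr} E. E. Tyrtyshnikov, A unifying approach to some old and new theorems on distribution and clustering, \emph{Linear Algebra Appl.} 232 (1996), 1--43.

\bibitem{XM} G. Q. Xu and N. E. Mastorakis, Spectrum of an operator arising elastic system with local K-V damping, \emph{Z. Angew. Math. Mech.} 88 (2008), 483--496.

\end{thebibliography}

\end{document}
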